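\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{tikz}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\NIER}{\mathrm{NIE}^{\mathrm{R}}}

\title{A Short Proof That Randomized Interventional Indirect Effects Fail the Indirect Effect Measure Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A randomized interventional indirect effect can be nonzero when the mediator transmits no effect for any individual. Miles (2023) proved this for structural equation models with independent errors and an exposure-induced confounder. I give a simpler proof, in which the exposure adds one to the confounder, and the mediator and outcome each depend on one threshold of it. The null hypothesis can be read off the counterfactuals, and the effect is $\frac12\times\frac12$. The same example also replaces the separate construction Miles used for the model without cross-world independencies.
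\end{abstract}

\section{Introduction}
\label{sec:intro}

Mediation analysis asks whether an exposure acts on an outcome by way of an intermediate variable. The natural indirect effect \citep{robins1992,pearl2001} answers this by averaging individual-level effects, but it is generally not identified when the exposure affects a confounder of the mediator and outcome \citep{avin2005}. Its randomized interventional analog, the $\NIER$, gives each individual a random draw from the distribution of the counterfactual mediator in place of their own value, and it remains identified \citep{didelez2006,vanderweele2014}.

\citet{vanderweele2017} remarked that the analog could be nonzero without any mediation if the exposure changes the mediator in one group of people and the mediator changes the outcome in a disjoint group. \citet{miles2023} formulated three criteria for an indirect effect measure. His main result, Theorem 1, states that the $\NIER$ violates all three in the presence of an exposure-induced confounder, even with independent errors. He proved it by realizing two such groups in a system of binary structural equations, and he built two more distributions for two companion results. \citet{yu2024} later explained the failure through a covariance identity and a numerical illustration, which they did not place in the causal model of the theorem.

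In this article, I prove Miles's theorem with the equations
\[
L=A+U,\qquad M=I(L>0)+\varepsilon,\qquad Y=I(L>1)\,M,
\]
where $A$ and $U$ are fair coins and $\varepsilon$ is normal noise. The idea of two disjoint groups belongs to the authors above. My contribution is to produce the groups with one shift and two thresholds. The exposure then enters a single equation, and the proof needs only one substitution and one product of means. It uses no identification formula, covariance identity, or other earlier result. The example does the work of all three of Miles's constructions, and it answers two questions left open in his supporting materials.

Sections \ref{sec:prelims} and \ref{sec:criteria} give the definitions. Section \ref{sec:confounder} states the main theorem, and Section \ref{sec:crossworld} states the companion results. Section \ref{sec:related} compares the example with earlier ones, and Section \ref{sec:discussion} concludes.

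\section{Preliminaries}
\label{sec:prelims}

\subsection{Notation and estimand}

The setting is that of \citet{miles2023}. In temporal order, $\mathbf C$ denotes baseline covariates, $A$ the exposure, $L$ a post-exposure covariate, $M$ the mediator, and $Y$ the outcome. I code the reference exposure level as $0$ and the comparison level as $1$, and write $a'$ for either. The counterfactual $M(a')$ is the mediator when $A$ is set to $a'$. The counterfactual $Y(a',m)$ is the outcome when $M$ is also set to $m$.

Let $G(a')$ have the same distribution as $M(a')$ given $\mathbf C$, and be independent of all observed and counterfactual variables given $\mathbf C$. The estimand is
\[
\NIER\equiv E[Y\{1,G(1)\}]-E[Y\{1,G(0)\}].
\]

\subsection{Causal models and positivity}

The nonparametric structural equation model with independent errors (NPSEM-IE) consists of the systems
\begin{gather*}
\mathbf C=g_C(\varepsilon_C),\qquad A=g_A(\mathbf C,\varepsilon_A),\qquad L=g_L(\mathbf C,A,\varepsilon_L),\\
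M=g_M(\mathbf C,A,L,\varepsilon_M),\qquad Y=g_Y(\mathbf C,A,L,M,\varepsilon_Y),
\end{gather*}
with unrestricted functions and mutually independent errors. Counterfactuals are obtained by substituting the assigned values into the later equations. In particular, $Y(a',m)$ uses the value that $L$ takes under $a'$. Figure \ref{fig:dag} shows the graph. In my examples, as in Miles's, $A$ is randomized and $\mathbf C$ is empty.

\begin{figure}[h]
\centering
\begin{tikzpicture}[->,line width=1pt]
\node[circle,draw] (A) at (0,0) {$A$};
\node[circle,draw] (L) at (2,0) {$L$};
\node[circle,draw] (M) at (4,0) {$M$};
\node[circle,draw] (Y) at (6,0) {$Y$};
\path (A) edge (L) (L) edge (M) (M) edge (Y)
      (L) edge[bend left=40] (Y)
      (A) edge[dashed,bend right=30] (M)
      (A) edge[dashed,bend right=40] (Y);
\end{tikzpicture}
\caption{Exposure-induced confounding, with $\mathbf C$ omitted. The model allows all six arrows. The proof of Theorem \ref{thm:main} uses only the solid ones.}
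\label{fig:dag}
\end{figure}

The second model is the finest fully randomized causally interpretable structured tree graph (FFRCISTG) of \citet{robins1986} for $(A,M,Y)$, with no $L$. When $\mathbf C$ is empty, it requires $A$, $M(a')$, and $Y(a',m)$ to be mutually independent for each fixed $(a',m)$. It does not require the cross-world independence of $M(0)$ and $Y(1,m)$.

The following is Assumption 6 of \citet{miles2023}.

\begin{assumption}[Positivity]
\label{assn:pos}
Almost surely, $0<\Pr(A=1\mid\mathbf C)<1$. For each $a'$ and each $m$ in the support of $M$ or of $M(a')$, the density $f_{M\mid A,\mathbf C}(m\mid a',\mathbf C)$ is almost surely positive.
\end{assumption}

To identify the $\NIER$, one also wants this density to stay positive after conditioning on $L$. I call this stronger condition \emph{positivity given $L$}. All of my examples satisfy it.

\section{Criteria for indirect effect measures}
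\label{sec:criteria}

For an individual $i$, let $D_i(a')\equiv Y_i\{a',M_i(1)\}-Y_i\{a',M_i(0)\}$. Both definitions below are due to \citet{miles2023}.

\begin{definition}[Mediational nulls]
The \emph{sharp null} holds if $D_i(a')=0$ for all $i$ and $a'$. The \emph{sharper null} holds if, for every $i$, either $M_i(0)=M_i(1)$ or both $Y_i(0,m)$ and $Y_i(1,m)$ are constant in $m$.
\end{definition}

\begin{definition}[Indirect effect measure criteria]
A measure meets the \emph{sharp null criterion} if it is zero under the sharp null, and the \emph{sharper null criterion} if it is zero under the sharper null. It meets the \emph{monotonicity criterion} if it is nonpositive whenever all $D_i(a')\le0$, and nonnegative whenever all $D_i(a')\ge0$.
\end{definition}

Under the sharper null every $D_i(a')$ is zero, so each of the three criteria forces the measure to be zero. One distribution with the sharper null and $\NIER\ne0$ therefore refutes all three.

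\section{Failure in the presence of an exposure-induced confounder}
\label{sec:confounder}

\begin{theorem}[Miles, 2023, Theorem 1]
\label{thm:main}
The $\NIER$ violates the sharp null, sharper null, and monotonicity criteria in the NPSEM-IE of Figure \ref{fig:dag} subject to Assumption \ref{assn:pos}.
\end{theorem}

The proofs are collected in Section S1. In the example, exposure moves half of the population from $L=0$ to $L=1$ and the other half from $L=1$ to $L=2$. Only the lower step changes the mediator, and the mediator matters for the outcome only at the top level. Nobody takes both steps, so nobody has a mediated effect. The random draw, however, passes the change in the first half's mediators on to the second half.

The exposure changes $L$ for every individual, so $L$ cannot be counted among the baseline covariates. Moreover, $A$ affects $M$ and $Y$ only through $L$. \citet[Section S3.1]{miles2023} asked whether the criteria hold when $A$ has no direct effect on $M$, as in the instrumental variable setting of \citet{rudolph2018}. The example shows that this restriction does not suffice, even if $A$ has no direct effect on $Y$ either.

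Theorem \ref{thm:main} does not restrict the ranges of the variables. Miles's example has the added features that all variables are binary and that the effect can approach $\pm1/4$. Recoding the present example recovers both.

\begin{corollary}
\label{cor:binary}
For every $t\in(-1/4,1/4)$, there is an NPSEM-IE with binary $A$, $L$, $M$, and $Y$ in which all eight values of $(A,L,M)$ have positive probability, the sharper null holds, and $\NIER=t$.
\end{corollary}

\section{Failure in the absence of cross-world independencies}
\label{sec:crossworld}

The next result follows from the example of Theorem \ref{thm:main} by ignoring $L$.

\begin{theorem}[Miles, 2023, Theorem 3]
\label{thm:ffrcistg}
The $\NIER$ violates all three criteria in the FFRCISTG for $(A,M,Y)$ subject to Assumption \ref{assn:pos}.
\end{theorem}

The reason is that the coin $U$ enters the mediator only without exposure, and the outcome only with exposure. It therefore confounds $M$ and $Y$ in neither arm. Such cross-world confounding is discussed by \citet{robins2010} and \citet{andrews2021}.

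Subtracting a constant from the coefficient of $M$ in the outcome equation gives a strict reversal of sign.

\begin{theorem}
\label{thm:sign}
In both models, subject to Assumption \ref{assn:pos}, there is a distribution such that
\begin{enumerate}
\item[(a)] $m\mapsto Y_i(a',m)$ is one-to-one for every $i$ and $a'$;
\item[(b)] $D_i(0)=D_i(1)\le0$ for every $i$, strictly for half of the population; and
\item[(c)] $\NIER>0$.
\end{enumerate}
\end{theorem}

Parts (b) and (c) give the negative half of Miles's Theorem 2, namely that the monotonicity criterion still fails when some individuals do have a mediated effect. With (a), they show that it fails even when $M$ affects $Y$ for everyone. That case was left undecided in \citet[Section S3.2]{miles2023}.

\section{Related counterexamples}
\label{sec:related}

The closest earlier proof is the original one, which uses Bernoulli errors and
\begin{align*}
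L&=A\varepsilon_L+(1-A)(1-\varepsilon_L),\\
M&=(A+L-AL)\varepsilon_M+(1-A)(1-L)(1-\varepsilon_M),\\
Y&=(1-A)LM+A(L+M-LM).
\end{align*}
Here the exposure interacts with another variable in every equation, and the null is checked by following each group through the nested equations. A third level of $L$ makes all of these interactions with $A$ unnecessary. The two constructions are related: the binary recoding in Corollary \ref{cor:binary} returns Miles's first two equations, with $U=1-\varepsilon_L$. The outcome equations differ. In his, $Y(0,1)$ and $M(0)$ are dependent whenever the effect is nonzero, so that example does not yield Theorem \ref{thm:ffrcistg}.

\citet[Section 4.1]{yu2024} take a binary mediator and let the pair $\{M(1)-M(0),\,Y(1,1)-Y(1,0)\}$ equal $(1,0)$ or $(0,1)$ with equal probability. They obtain $\NIER=1/4$, and my example has the same group-specific effects. Their illustration specifies no confounder or structural equations, so it does not by itself prove Theorem \ref{thm:main}. Taking $L$ to be the group label would give a baseline covariate, and including that covariate in $\mathbf C$ makes the effect vanish.

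In fact, no NPSEM-IE with positivity given $L$ realizes their illustration. In such a model, the two components of the pair are independent given $\varepsilon_L$. They sum to one, so both are determined by $\varepsilon_L$. In the first group, $M(1)=1$ then holds for almost every $\varepsilon_M$, and hence $\Pr(M=0\mid A=1,L)=0$ at that group's values of $L$ under exposure.

Lastly, \citet[Section 2.4]{levis2026} give an example on the four solid arrows of Figure \ref{fig:dag} in which randomized path-specific effects have the opposite sign to their natural counterparts. The mediational nulls do not hold in their example.

\section{Discussion}
\label{sec:discussion}

I have obtained Miles's main theorem and two companion results from one construction. It works because a shift by one cannot carry $L$ across both thresholds, and this does not depend on $U$ being a coin. For any real-valued $U$, individuals with $U>0$ have $M(0)=M(1)$, and those with $U\le0$ have $Y(a',m)=0$. The sharper null thus always holds, while the same product of means gives
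\[
\NIER=\Pr(U>0)\Pr(-1<U\le0).
\]
The failure therefore also occurs when the confounder follows a normal linear model with a constant exposure effect.

\begin{thebibliography}{99}

\bibitem[Andrews and Didelez(2021)]{andrews2021}
Andrews, R. M. and Didelez, V. (2021). Insights into the cross-world independence assumption of causal mediation analysis. \emph{Epidemiology}, 32:209--219.

\bibitem[Avin et~al.(2005)]{avin2005}
Avin, C., Shpitser, I., and Pearl, J. (2005). Identifiability of path-specific effects. In \emph{Proceedings of the 19th International Joint Conference on Artificial Intelligence}, 357--363.

\bibitem[Didelez et~al.(2006)]{didelez2006}
Didelez, V., Dawid, A. P., and Geneletti, S. (2006). Direct and indirect effects of sequential treatments. In \emph{Proceedings of the 22nd Conference on Uncertainty in Artificial Intelligence}, 138--146.

\bibitem[Levis and Bonvini(2026)]{levis2026}
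Levis, A. W. and Bonvini, M. (2026). Sharp mediation analysis with recanting witnesses. arXiv:2612.15458.

\bibitem[Miles(2023)]{miles2023}
Miles, C. H. (2023). On the causal interpretation of randomised interventional indirect effects. \emph{Journal of the Royal Statistical Society, Series B}, 85:1154--1172. Numbering here follows arXiv:2203.00245.

\bibitem[Pearl(2001)]{pearl2001}
Pearl, J. (2001). Direct and indirect effects. In \emph{Proceedings of the 17th Conference on Uncertainty in Artificial Intelligence}, 411--420.

\bibitem[Robins(1986)]{robins1986}
Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Mathematical Modelling}, 7:1393--1512.

\bibitem[Robins and Greenland(1992)]{robins1992}
Robins, J. M. and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. \emph{Epidemiology}, 3:143--155.

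\bibitem[Robins and Richardson(2010)]{robins2010}
Robins, J. M. and Richardson, T. S. (2010). Alternative graphical causal models and the identification of direct effects. In \emph{Causality and Psychopathology}, 103--158. Oxford University Press.

\bibitem[Rudolph et~al.(2018)]{rudolph2018}
Rudolph, K. E., Sofrygin, O., Zheng, W., and van der Laan, M. J. (2018). Robust and flexible estimation of stochastic mediation effects: a proposed method and example in a randomized trial setting. \emph{Epidemiologic Methods}, 7:20170007.

\bibitem[VanderWeele and Tchetgen~Tchetgen(2017)]{vanderweele2017}
VanderWeele, T. J. and Tchetgen Tchetgen, E. J. (2017). Mediation analysis with time varying exposures and mediators. \emph{Journal of the Royal Statistical Society, Series B}, 79:917--938.

\bibitem[VanderWeele et~al.(2014)]{vanderweele2014}
VanderWeele, T. J., Vansteelandt, S., and Robins, J. M. (2014). Effect decomposition in the presence of an exposure-induced mediator-outcome confounder. \emph{Epidemiology}, 25:300--306.

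\bibitem[Yu et~al.(2024)]{yu2024}
Yu, A., Ge, L., and Elwert, F. (2024). When do natural mediation effects differ from their randomized interventional analogues: test and theory. arXiv:2407.02671, version of July 2, 2024.

\end{thebibliography}

\section*{Supporting materials}
\subsection*{S1\quad Proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $A,U\sim\text{Bernoulli}(1/2)$ and $\varepsilon\sim N(0,1)$ be mutually independent, let $\mathbf C$ be empty, and put
\begin{equation}
\label{eq:model}
L=A+U,\qquad M=I(L>0)+\varepsilon,\qquad Y=I(L>1)\,M.
\end{equation}
This is an NPSEM-IE, and positivity holds because $M$ is normal with unit variance given $(A,L)$. Substitution gives
\begin{equation}
\label{eq:cf}
M(0)=U+\varepsilon,\qquad M(1)=1+\varepsilon,\qquad Y(a',m)=a'Um.
\end{equation}
If $U=1$, then $M(0)=M(1)$. If $U=0$, then $Y(a',m)=0$ for all $a'$ and $m$. So the sharper null holds, and each criterion requires $\NIER=0$. But $G(a')$ is independent of $U=Y(1,1)$ and has the same mean as $M(a')$, so
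\[
\NIER=E(U)\,[E\{M(1)\}-E\{M(0)\}]=\tfrac12\times\tfrac12\ne0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:binary}]
In \eqref{eq:model}, take $\varepsilon\sim\text{Bernoulli}(1/2+2t)$, and let $M=\varepsilon$ if $L>0$ and $M=1-\varepsilon$ otherwise. Then $M$ and $Y$ are binary. As before, $Y(a',m)=a'Um$, and $U=1$ implies $M(0)=M(1)$, so the sharper null holds. Now $E\{M(1)\}=1/2+2t$ and $E\{M(0)\}=1/2$, so $\NIER=\frac12\times2t=t$.

To make the confounder binary, use $L'=|A-U|$ in its place and write $A+|A-L'|$ for $L$ in the equations for $M$ and $Y$. Neither $M(a')$ nor $Y(a',m)$ changes. The pair $(A,L')$ is uniform on $\{0,1\}^2$, and $\Pr(M=1\mid A,L')=1/2\pm2t\in(0,1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ffrcistg}]
By \eqref{eq:cf}, the triple $\{A,M(a'),Y(a',m)\}$ is $(A,U+\varepsilon,0)$ for $a'=0$ and $(A,1+\varepsilon,Um)$ for $a'=1$. Each triple has mutually independent components, so the example of Theorem \ref{thm:main} also lies in the FFRCISTG.
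\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sign}]
Change the last equation of \eqref{eq:model} to $Y=\{I(L>1)-1/4\}M$, so that $Y(a',m)=(a'U-1/4)m$. This is still an NPSEM-IE with positivity. It still lies in the FFRCISTG, since $Y(0,m)$ is nonrandom and $Y(1,m)$ is a function of $U$. The slope $a'U-1/4$ is never zero, which gives (a). Parts (b) and (c) follow from
\begin{align*}
D(a')&=(a'U-\tfrac14)(1-U)=-\tfrac14(1-U),\\
\NIER&=E(U-\tfrac14)\,E(1-U)=\tfrac18.\qedhere
\end{align*}
\end{proof}

\end{document}
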